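\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Relationship Between the Restricted Value Function and the Efficient Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fallah, Ralphs, and Boland proved that the efficient frontier (EF) of a bounded multiobjective mixed integer linear optimization problem (MILP) lies on the graph of its restricted value function (RVF), and that directional derivatives determine which points of the graph belong to it. Their proof rests on a description of the RVF as a minimum of polyhedral functions, obtained from linear programming duality. We prove the same theorem without duality and without any such description. The main step is a single linear inequality, checked at finitely many points and then extended to their convex hull. It also yields a quantitative conclusion: at a point of the EF, tightening the right-hand side raises the RVF at least linearly, at a rate that is uniform over all directions and step lengths.
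\end{abstract}

\section{Introduction}\label{sec:intro}

In this note, we revisit the main theorem of \citet[Section~4]{FRB}, which locates the efficient frontier (EF) of a multiobjective mixed integer linear optimization problem (MILP) inside the graph of the restricted value function (RVF). A point of the graph is nondominated exactly when every way of tightening the right-hand side has a positive marginal cost.

Most of this theorem follows from compactness and the definition of dominance. The substantial assertion is that the marginal cost cannot be zero at a nondominated point, which is false for general convex problems. The original proof first shows that the RVF is built from finitely many affine pieces, so that a zero derivative forces a flat segment. We instead bound the difference quotients from below directly. The only result on polyhedra that we use is that a bounded polyhedron is the convex hull of finitely many points.

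We first fix the setting, which is that of \citet{FRB} in lighter notation. Inequalities between vectors are componentwise, $\one$ is the vector of ones, and the data may be arbitrary real numbers.

\paragraph{Multiobjective Optimization.}
The feasible region
\[
X=\{x\in\Z_+^r\times\R_+^{n-r} : Ax=b\}
\]
is assumed to be bounded. It is therefore compact, and the \emph{integer part} $(x_1,\dots,x_r)$ takes finitely many values on it. There are $\ell+1$ objectives to be minimized, given by a row vector $c$ and the rows of a matrix $D\in\R^{\ell\times n}$ (these are $c^0$ and $C^{1:\ell}$ in the original notation). We write $Cx=(Dx,cx)$. For $x,y\in X$, we say that $y$ \emph{dominates} $x$ if $Cy\le Cx$ and $Cy\ne Cx$, and that $x$ is \emph{efficient} if no member of $X$ dominates it. The EF is
\[
\cF=\{(Dx,cx) : x\in X \text{ is efficient}\}.
\]

\paragraph{Restricted Value Function.}
For $\zeta\in\R^\ell$, let
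\[
\cS(\zeta)=\{x\in X : Dx\le\zeta\},
\qquad
z(\zeta)=\inf_{x\in\cS(\zeta)}cx .
\]
The function $z$ is the RVF. The infimum is attained on $\cC=\{\zeta:\cS(\zeta)\ne\emptyset\}$ and equals $+\infty$ elsewhere. The \emph{graph} of $z$ is $\{(\zeta,z(\zeta)):\zeta\in\cC\}$. Each of its points is on the boundary of the epigraph of $z$, since any downward move leaves the epigraph. For $\zeta\in\cC$ and $d\in\R^\ell$, the directional derivative is
\[
\nabla_d z(\zeta)=\lim_{t\searrow0}\frac{z(\zeta+td)-z(\zeta)}{t},
\]
with infinite values allowed.

\begin{example}\label{ex:main}
Let $X=\{0,1\}\times[0,1]$ (we suppress slack variables), $Dx=2x_1+x_2$, and $cx=-3x_1-x_2$. Then $\cC=[0,\infty)$ and
\[
z(\zeta)=
\begin{cases}
-\zeta, & 0\le\zeta\le1,\\
-1, & 1<\zeta<2,\\
-1-\zeta, & 2\le\zeta\le3,\\
-4, & \zeta>3.
\end{cases}
\]
The EF is the part of the graph over $[0,1]\cup[2,3]$. On this set, $\nabla_{-1}z(\zeta)$ equals $+\infty$ for $\zeta\in\{0,2\}$ and $1$ otherwise. On the rest of $\cC$, it equals $0$.
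\end{example}

Section~\ref{sec:related} traces the ideas we use and recalls the original argument. Section~\ref{sec:rvf} proves two properties of the RVF, from which Section~\ref{sec:main} derives the theorem. Section~\ref{sec:conclusions} concludes.

\section{Related Work}\label{sec:related}

The works in this section are cited for credit and comparison. None of their results is assumed in our proofs.

\subsection{Multiobjective Optimization}

Evaluating $z$ amounts to solving an $\epsilon$-constraint problem \citep{HLW}. It is classical that an efficient solution is optimal for the $\epsilon$-constraint problem defined by its own objective values \citep[Chapter~4]{Ehrgott}, and \citet{Lin} studied which right-hand sides give nondominated points. The device of reaching an efficient solution by minimizing the sum of the objectives over the solutions at least as good as a given one appears in \citet{WL} and \citet{Benson}.

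Our main inequality is a bound on trade-offs of the kind that defines proper efficiency \citep{Geoffrion}. \citet{Isermann} proved that all efficient solutions of a linear problem with continuous variables are properly efficient, and \citet{BM} connected proper efficiency with the stability of associated single-objective problems. These are the closest antecedents of our approach. The underlying principle, that a sufficiently small perturbation of a linear objective over a polytope can only break ties, is also familiar from \citet{MM} and from the theory of weak sharp minima \citep{BF}. Our contribution is to observe that this principle, applied once to $\conv\cS(\zeta)$, replaces the structural theory of the RVF in the proof of the theorem.

\subsection{Value Function}

The structure of the MILP value function has been studied by, among others, \citet{BJ} and \citet{RH}. The proof of \citet{FRB}, which is the only earlier proof of their theorem known to us, follows this line of work. Its central step is supported as follows.
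\begin{enumerate}
\item With the integer part fixed, Farkas' lemma and strong duality express the value function through the extreme points and extreme rays of the dual feasible region. This shows that it is polyhedral (their Section~3.1).
\item The RVF is represented as the minimum of finitely many such functions (their Section~3.2 and Appendix~C).
\item The behavior of such a minimum along a ray, including jumps and exits from the domain (worked out in their Appendix~G), shows that directional derivatives exist and that a zero derivative gives a flat segment.
\end{enumerate}
Propositions~\ref{prop:growth} and~\ref{prop:limit} below replace this chain. We retain their short argument for the easy implication, that slack in the constraints $Dx\le\zeta$ produces a zero derivative. The way we obtain a limit from finite unions of intervals is standard in o-minimal geometry \citep{vdD}, although none of that theory is needed here.

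\section{The Restricted Value Function}\label{sec:rvf}

\subsection{Growth at Efficient Solutions}

We use the finite basis theorem for polytopes: \emph{if the solution set of finitely many weak linear inequalities in $\R^n$ is bounded, then it is the convex hull of a finite set} \citep[Section~7.2]{Schrijver}. The set $\cS(\zeta)$ is a finite union of such solution sets, one for each integer part. Pooling the corresponding finite sets gives a finite set $V$ with
\begin{equation}\label{eq:V}
V\subseteq\cS(\zeta)\subseteq\conv V .
\end{equation}

\begin{proposition}\label{prop:growth}
Let $\hat x$ be efficient and let $\zeta=D\hat x$. Then there is $\mu>0$ such that
\[
z(\zeta+d)\ge c\hat x+\mu\|d\|_1\qquad\text{for all } d\in\R^\ell_- .
\]
\end{proposition}

\begin{proof}
Take $V$ as in~\eqref{eq:V}. Each $v\in V$ satisfies $Dv\le\zeta$ and does not dominate $\hat x$. Hence $cv\ge c\hat x$, with strict inequality if $Dv\ne\zeta$. As $V$ is finite, a small enough $\mu>0$ makes
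\begin{equation}\label{eq:key}
cx-c\hat x\ \ge\ \mu\,\one^\top(\zeta-Dx)
\end{equation}
true for all $x\in V$. This linear inequality then holds on $\conv V$, and so on $\cS(\zeta)$. If $d\le0$ and $x\in\cS(\zeta+d)$, then $x\in\cS(\zeta)$ and $\zeta-Dx\ge-d$, so~\eqref{eq:key} gives $cx\ge c\hat x+\mu\|d\|_1$. Taking the infimum over such $x$ proves the claim.
\end{proof}

It matters that we restrict to $\cS(\zeta)$ before taking the convex hull. For $\hat x=(0,1)$ in Example~\ref{ex:main}, inequality~\eqref{eq:key} holds on $\cS(1)=\{0\}\times[0,1]$ with $\mu=1$. No value of $\mu$ works on all of $X$, because $(0,0)$ requires $\mu\le1$ and $(1,0)$ requires $\mu\ge2$.

\subsection{Existence of Directional Derivatives}

Proposition~\ref{prop:growth} bounds difference quotients. To speak of derivatives, we also check that these quotients have a limit.

\begin{proposition}\label{prop:limit}
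For all $\zeta\in\cC$ and $d\in\R^\ell$, the limit $\nabla_d z(\zeta)$ exists in the extended reals.
\end{proposition}

\begin{proof}
Let $q(t)=(z(\zeta+td)-z(\zeta))/t$ for $t>0$, and let $\alpha\in\R$. We have $q(t)<\alpha$ exactly when some $x\in X$ satisfies
\[
Dx\le\zeta+td,\qquad cx<z(\zeta)+\alpha t .
\]
For a fixed integer part, such pairs $(x,t)$ form a convex set, whose projection onto the $t$-axis is an interval. Thus $\{t>0:q(t)<\alpha\}$ is a finite union of intervals, so it either contains or is disjoint from $(0,\epsilon)$ for some $\epsilon>0$. Hence no real $\alpha$ lies strictly between $\liminf_{t\searrow0}q(t)$ and $\limsup_{t\searrow0}q(t)$, and the two are equal.
\end{proof}

\section{The RVF and the EF}\label{sec:main}

We can now prove the theorem in full.

\begin{theorem}[\citealp{FRB}]\label{thm:main}
The following statements hold.
\begin{enumerate}
\item If $x\in X$ is efficient, then $cx=z(Dx)$. Hence the EF is contained, possibly strictly, in the graph of $z$, and so in the boundary of its epigraph.
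\item For every $\zeta\in\cC$, there is an efficient $x\in X$ with $cx=z(\zeta)$ and $Dx\le\zeta$. Moreover, for every such $x$,
\[
Dx=\zeta\quad\Longleftrightarrow\quad
\nabla_d z(\zeta)>0\ \text{ for all } d\in\R^\ell_-\setminus\{0\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\leavevmode
\begin{enumerate}
\item Proposition~\ref{prop:growth} with $d=0$ gives $z(Dx)\ge cx$, and $x\in\cS(Dx)$ gives the reverse inequality. The containment is strict in Example~\ref{ex:main}.

\item Choose $y\in\cS(\zeta)$ with $cy=z(\zeta)$, and let $x$ minimize $\one^\top Cx$ over the nonempty compact set $\{x\in X: Cx\le Cy\}$. A solution dominating $x$ would lie in this set and have a smaller sum, so $x$ is efficient. Since $Dx\le Dy\le\zeta$, we have $z(\zeta)\le cx\le cy=z(\zeta)$.

Now let $x$ be any efficient solution with $cx=z(\zeta)$ and $Dx\le\zeta$.
\begin{itemize}
\item[$\Rightarrow$] Suppose that $Dx=\zeta$, and let $d\in\R^\ell_-\setminus\{0\}$. Proposition~\ref{prop:growth} gives $z(\zeta+td)-z(\zeta)\ge\mu t\|d\|_1$ for all $t>0$. The derivative, which exists by Proposition~\ref{prop:limit}, therefore satisfies $\nabla_d z(\zeta)\ge\mu\|d\|_1>0$.

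\item[$\Leftarrow$] Suppose that $Dx\ne\zeta$, and put $d=Dx-\zeta\in\R^\ell_-\setminus\{0\}$. For $0\le t\le1$, we have $x\in\cS(\zeta+td)\subseteq\cS(\zeta)$, so $z(\zeta+td)=cx=z(\zeta)$. Hence $\nabla_d z(\zeta)=0$.\qedhere
\end{itemize}
\end{enumerate}
\end{proof}

Informally, each point of $V$ that improves on an efficient solution in the objectives $D$ pays a positive price in $c$ per unit of improvement. Among finitely many prices there is a smallest one, and taking convex combinations cannot undercut it. Jumps of $z$ and exits from $\cC$ need no separate treatment, because a lower bound covers them automatically.

The next example shows that the finiteness of $V$ is what drives the argument, and that affine pieces of $z$ play no role in it.

\begin{example}
Replace $X$ by the unit disk, with $Dx=x_1$ and $cx=x_2$. The solution $(0,-1)$ is efficient, but $z(\zeta)=-\sqrt{1-\zeta^2}$ on $[-1,0]$, so $\nabla_{-1}z(0)=0$. Compactness and convexity therefore cannot take the place of~\eqref{eq:V}.

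On the other hand, the proof of Proposition~\ref{prop:growth} remains valid if $c$ is replaced by a concave function on $\R^n$, since~\eqref{eq:key} still defines a convex set. It thus applies to $X=[0,1]$, $Dx=x$, and $c(x)=-x^2$, where $z(\zeta)=-\zeta^2$ has no affine piece in $[0,1]$.
\end{example}

Finally, we record how each of the two objects determines the other. Only the directions $-e_1,\dots,-e_\ell$ need to be tested, where $e_j$ is the $j$th unit vector.

\begin{corollary}
For $\zeta\in\cC$, we have $z(\zeta)=\min\{w:(\zeta',w)\in\cF,\ \zeta'\le\zeta\}$. Conversely,
\[
\cF=\{(\zeta,z(\zeta)) : \zeta\in\cC,\ \nabla_{-e_j}z(\zeta)>0 \text{ for } j=1,\dots,\ell\}.
\]
\end{corollary}

\begin{proof}
Every efficient $x$ with $Dx\le\zeta$ has $cx\ge z(\zeta)$, and Part~2 of Theorem~\ref{thm:main} provides one with equality. This proves the first formula. In the second, the inclusion $\subseteq$ follows from Parts~1 and~2. For the reverse inclusion, let $(\zeta,z(\zeta))$ belong to the right-hand side and take $x$ as in Part~2. If $(Dx)_j<\zeta_j$ for some $j$, then $x\in\cS(\zeta-te_j)\subseteq\cS(\zeta)$ for all small $t>0$. This gives $\nabla_{-e_j}z(\zeta)=0$, a contradiction. Hence $(\zeta,z(\zeta))=(Dx,cx)\in\cF$.
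\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have proved the theorem of \citet{FRB} under its original boundedness assumption, for any number of objectives and with both integer and continuous variables. Its substantial implication reduces to the linear inequality~\eqref{eq:key}, which also gives a uniform rate of growth at each point of the EF. The dual description of the RVF remains the tool for computing derivatives and subdifferentials and for formulating the subproblem in their cutting-plane algorithm, topics that we have not addressed. The relationship between the RVF and the EF does not require it.

\end{document}
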